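# When does local Riccati design stabilize a network?

Claude

*Autonomous unpublished manuscript*

**A large network can be given a feedback controller at low cost by letting each driver node solve the optimal control problem of a subnetwork around it and keep its own row of the gain. Guarantees for controllers of limited range usually require the range to be large, so that the gain is close to the global optimum. Here, we ask what happens when the subnetworks are arbitrary. We consider undirected networks with scalar nodes, nonnegative couplings, a driver at every node, and running cost $q\|x\|^2+\|u\|^2$. If the uncontrolled network is at least marginally stable, as with Laplacian coupling, we prove that every choice of subnetworks gives a strictly contracting closed loop. For networks with growth rate at most $a>0$ and nodal damping at most $b>0$, we find a threshold $q_c=a(a+2b)$. Above it, the gain converges exponentially in the subnetwork radius on any graph, and every choice of subnetworks is stabilizing provided that $b/a$ exceeds an absolute constant. Below it, there are bounded-degree networks on which the design is unstable at arbitrarily large radii. Full actuation cannot be dropped: with fewer than half of the nodes driven and large $q$, such instability occurs even for Laplacian coupling.**

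Optimal feedback laws for sparsely coupled systems tend to decay with distance [1–3]. Duan, Nishikawa, and Motter [4] turned this observation into a practical design, their Algorithm 3. Each driver solves a Riccati equation on a neighborhood defined by an information distance, and the rows so obtained are stacked into one static gain. No global problem is solved, and the method performs well in simulations with neighborhoods as small as ten nodes.

The available theory treats controllers of this kind as perturbations of the global one. The guarantee in [4] is a small-gain condition for a related dynamic controller. Shin et al. [3] proved that truncating the exact discrete-time gain to a sufficiently large radius is stabilizing and near-optimal on graphs of subexponential growth. Zhou and Matias [5] recently obtained analogous results for truncated system responses, under the same growth condition. Small-gain conditions also underlie the graph-filter designs of [6], and control with overlapping subsystems goes back to [7]. These results do not explain why small neighborhoods should work. Nor do they say whether large ones must work on networks of exponential growth, such as random and small-world networks.

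In this Article, we ask whether the choice of neighborhoods can make the design of [4] unstable. For fully actuated, undirected Laplacian networks we show that it cannot. The assembled gain may be nonsymmetric and far from the optimum, and yet the closed loop always contracts. To our knowledge, this is the first guarantee for the method with no condition on the neighborhoods, the degrees, or the growth of the graph. We then locate the boundary of this behavior. Beyond it, enlarging the neighborhoods can destroy stability, through a network form of Runge's phenomenon in polynomial interpolation.

Assembling a matrix function from principal submatrices is also the idea behind restricted additive Schwarz methods [8] and the submatrix method [9]. The convergence theory in [8] relies on the positivity of inverses of M-matrices. The Riccati solution has no such positivity, and we replace it with an optimal stopping inequality for reversible Markov chains. We prove this inequality using a special function, in the manner of Burkholder [10]. It is related to classical maximal inequalities for such chains [11], but its bound involves only the Dirichlet form. All proofs are given in the SI Text.

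## Local Design in Cooperative Networks

### Setting

Consider a network of $N$ scalar nodes and a quadratic cost,

$$
\dot x=Cx+Bu,\qquad \mathcal J=\int_0^\infty \big(q\|x\|^2+\|u\|^2\big)\,dt,\qquad q>0,
$$

where the columns of $B$ are the coordinate vectors $e_i$ of the driver nodes. Norms are Euclidean. We write $u=K^*x$ for the optimal feedback and $\mathcal J^*$ for its cost.

Each driver $i$ is assigned a *window* $\Omega_i$, which can be any set of nodes containing $i$. For a window $\Omega$, let $C_\Omega$ be the principal submatrix of $C$, and let $B_\Omega$ describe the drivers in $\Omega$. Let $P_\Omega$ be the stabilizing solution of

$$
C_\Omega^TP_\Omega+P_\Omega C_\Omega-P_\Omega B_\Omega B_\Omega^TP_\Omega+qI=0 .
$$

The *local design* is the feedback $u=Kx$ in which the row of driver $i$ is its row of $-B_{\Omega_i}^TP_{\Omega_i}$, extended by zeros.

Algorithm 3 of [4] is the case in which $\Omega_i$ is the union of the information neighborhoods that contain $i$. When all links have equal weight, the information distance is proportional to the hop distance. Information neighborhoods with a common radius of $r/2$ hops then give windows that are balls of radius $r$.

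For $a\ge0$ and $b>0$, let $\mathcal C(a,b)$ be the class of symmetric matrices, of any size, such that

$$
C_{ij}\ge0\ \ (i\ne j),\qquad C_{ii}\ge-b,\qquad \lambda_{\max}(C)\le a .
$$

If $L$ is an undirected Laplacian with weighted degrees at most $b$, then $-L\in\mathcal C(0,b)$. The class also allows heterogeneous self-interactions and dense coupling.

### The Threshold

Set

$$
d=a+b,\qquad \Lambda=\sqrt{b^2+q},\qquad q_c=a(a+2b).
$$

When every node is a driver and $C$ is symmetric, the Riccati equation has the standard solution

$$
P_\Omega=C_\Omega+\big(C_\Omega^2+qI\big)^{1/2}. \tag{1}
$$

Suppose that all $C_{ii}=-b$ and $\lambda_{\max}(C)=a$, and that each driver sees only itself. Then $C+K=C+(b-\Lambda)I$ has largest eigenvalue $d-\Lambda$. This design is therefore stable exactly when $q>q_c$. The results below show that the same number governs designs with far more information.

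## Stability above the Threshold

### Arbitrary Windows

**Theorem 1.** *There is an absolute constant $\kappa\ge1$ with the following property. Let $C\in\mathcal C(a,b)$ with $b\ge\kappa a$, let every node be a driver, and let $q>q_c$. Put $\beta=\max\{b,\tfrac12\sqrt{\kappa q}\}$. Then $\gamma=\sqrt{\beta^2+q}-\beta-a$ is positive and, for every choice of windows,*

$$
x^T(C+K)x\le-\gamma\|x\|^2\qquad\text{for all }x .
$$

For $a=0$, the conditions on $b$ and $q$ hold automatically. Thus **the local design stabilizes every fully actuated, undirected Laplacian network, for every $q>0$ and all windows.** In particular, it makes phase synchronization locally exponentially stable in the Kuramoto problem of [4] whenever the coupling is symmetric and all oscillators are driven.

For $a>0$ and $b\ge\kappa a$, the threshold is exact, as the single-node windows show. When also $q\le4b^2/\kappa$, the rate $\gamma=\Lambda-d$ is exact too. In this range, no choice of windows has a worse guaranteed decay rate than using no information at all.

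The proof expands Eq. 1 over walks. The weights of the walks are the Taylor coefficients of

$$
f_\theta(z)=\sqrt{1-2z\cos\theta+z^2}-1+z=\sum_{k\ge1}p_kz^k . \tag{2}
$$

A window discards a walk once the walk leaves it. Since the $p_k$ oscillate in sign, a badly placed boundary could in principle leave a harmful partial sum. The following inequality limits the damage.

**Proposition 1.** *There is $\theta_0>0$ such that the following holds for $0<\theta\le\theta_0$. Let $(X_k)_{k\ge0}$ be a stationary reversible Markov chain on a finite set. Let $\xi$ be a real function on that set, $\xi_k=\xi(X_k)$, and $\mathcal E=\frac12\mathbb E(\xi_1-\xi_0)^2$. Let $1\ge\chi_1\ge\chi_2\ge\dots\ge0$, where $\chi_k$ is a function of $X_0,\dots,X_k$. Then*

$$
\mathbb E\Big[\xi_0\sum_{k\ge1}p_k\chi_k\xi_k\Big]\ge-\tfrac34\,\mathcal E .
$$

The constant matters, because the coupling of the network itself supplies slightly less than $\mathcal E$ of dissipation.

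### Large Windows

Near-optimality follows from the same expansion by an elementary argument, and needs no restriction on $b/a$. To cover dense localized networks, we allow any set of links to be declared *weak*. Let $\eta$ be the norm of the symmetric matrix formed by their couplings, with $\eta=0$ if there are none.

**Theorem 2.** *Let $C\in\mathcal C(a,b)$, let every node be a driver, and let $q>q_c$. Suppose that each $\Omega_i$ contains all nodes reachable from $i$ in at most $r$ hops along links that are not weak. Then*

$$
\|K-K^*\|\le\epsilon:=4\Lambda\,(d/\Lambda)^{r+1}+4r\eta .
$$

*If $\epsilon^2<q$, the closed loop is stable and $\mathcal J\le\mathcal J^*/(1-\epsilon^2/q)$ for every initial state.*

The bound involves neither $N$ nor the number of nodes within a given distance.

## Instability with Large Windows

### Below the Threshold

The next two results use regular and biregular graphs of large girth, which exist for all the degrees considered [12]. In each case, the degrees, weights, and cost are fixed, and only the girth increases with $r$. Information neighborhoods of a given radius therefore have bounded size throughout each family.

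**Theorem 3.** *Let $a,b>0$, $\Delta\ge3$, and $q<(1-2/\Delta)^2q_c$. There are $c>0$, $\varrho>1$, and infinitely many even $r$ with the following property. Let $L$ be the unweighted Laplacian of any $\Delta$-regular graph of girth at least $2r+2$, and let $C=aI-(d/\Delta)L\in\mathcal C(a,b)$. If every node is a driver and the windows are balls of radius $r$, then $C+K$ has an eigenvalue at least $c\,r^{-3/2}\varrho^{\,r}$.*

Every $q<q_c$ is covered by taking $\Delta$ large. Hence, for all $a,b>0$, some radius guarantees stability throughout $\mathcal C(a,b)$ when $q>q_c$, and no condition of the form "radius at least $r_0$" does so when $q<q_c$.

The mechanism is explicit. With $A=C+bI$, the closed-loop matrix equals $-\phi(A)$. Here, $\phi$ is the polynomial that interpolates $\sqrt{(t-b)^2+q}$ at the eigenvalues visible from the center of a window. These lie in the spectrum of the infinite tree. The uniform mode of the network has eigenvalue $d$, outside that spectrum, so the design extrapolates. The extrapolation diverges when the branch points $b\pm\mathrm i\sqrt q$ are too close to the interpolation points.

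The effect can appear at small radii. Let $C$ be the adjacency matrix of a 10-regular graph of girth at least 10, and let $q=1$. For $r=2$, the interpolation points are $0$ and $\pm\sqrt{19}$, and the closed loop decays at rate at least $1$. For $r=4$, they are the roots of $t(t^4-37t^2+261)$, and $\phi(10)\approx-14.7$. The better-informed controller thus makes the uniform mode grow faster than it does without control, where its rate is $10$.

### Partial Actuation

**Theorem 4.** *Let the positive integers $\Delta_1,\Delta_2$ satisfy*

$$
\Delta_1\Delta_2-2\big(\sqrt{\Delta_1}+\sqrt{\Delta_2}\big)^2>\Delta_2^2 .
$$

*For every sufficiently large $q$, the following holds for all sufficiently large $r$ divisible by $4$. Let $C=-L$, where $L$ is the unweighted Laplacian of a $(\Delta_1,\Delta_2)$-biregular bipartite graph of girth at least $2r+2$. Let the drivers be the nodes of degree $\Delta_1$, and let the windows be balls of radius $r$. Then the network and all windows are stabilizable, but $C+K$ has a positive eigenvalue.*

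One can take $(\Delta_1,\Delta_2)=(36,16)$ and $q\ge9000$. The driver fraction $\Delta_2/(\Delta_1+\Delta_2)$ can be brought arbitrarily close to $1/2$ from below. In these examples the uncontrolled network is marginally stable, so the instability is created by the controller.

## Discussion

For the local design, stability and closeness to the optimum are separate questions. On fully actuated, undirected Laplacian networks, the windows can be chosen on grounds of performance and cost alone, since no choice is unsafe. Outside this class, locality does not by itself make large windows safe. This does not conflict with the simulations in [4], but it shows that a general guarantee needs a further hypothesis, such as slow growth of the graph or $q>q_c$.

Some questions remain open. We have not computed $\kappa$. For $b<\kappa a$, the inclusion $\mathcal C(a,b)\subset\mathcal C(a,\kappa a)$ gives stability for all windows once $q>(2\kappa+1)a^2$, which determines that threshold only up to a constant factor. We also do not treat large windows at $q=q_c$, directed networks, or multidimensional nodes.

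## SI Text

We write $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$.

### S1. Walk Expansion

Fix $\beta\ge b$. In this section, put $A=C+\beta I$, $d=a+\beta$, $\Lambda=\sqrt{\beta^2+q}$, and $\cos\theta=\beta/\Lambda$ with $0<\theta<\pi/2$. The matrix $A$ is symmetric and entrywise nonnegative, so $\|A_\Omega\|\le\|A\|\le d$.

The square root in Eq. 2 is the product of $(1-ze^{\mathrm i\theta})^{1/2}$ and $(1-ze^{-\mathrm i\theta})^{1/2}$. The coefficients of each factor have absolute sum $2$, so $\sum_k|p_k|\le4$. If $d<\Lambda$, Eq. 1 becomes $P_\Omega=(\Lambda-\beta)I+\Lambda f_\theta(A_\Omega/\Lambda)$. Consequently,

$$
-(C+K)=\Lambda I-A+\Lambda F,\qquad e_i^TF=\sum_{k\ge1}p_k\Lambda^{-k}\,e_i^TA_{\Omega_i}^k , \tag{S1}
$$

where rows are extended by zeros.

**Proof of Theorem 1.** Decrease $\theta_0$ if necessary so that $\cos\theta_0\ge3/4$, and set $\kappa=4\cot^2\theta_0$. The choice of $\beta$ in the theorem gives $\theta\le\theta_0$.

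We first check that $d<\Lambda$. If $\beta=b$, this is the hypothesis $q>q_c$. Otherwise $a\le\beta/\kappa$, and $a(a+2\beta)\le3\beta^2/\kappa=3q/4<q$. Hence $\gamma=\Lambda-d>0$.

The Perron vectors of the connected components give a positive unit vector $\varphi$ with $A\varphi\le d\varphi$. Add a nonnegative diagonal matrix to $A$ to obtain $A'$ with $A'\varphi=d\varphi$. The transition matrix $\Pi_{ij}=A'_{ij}\varphi_j/(d\varphi_i)$ is reversible with respect to the probabilities $\varphi_i^2$. For its stationary chain, set $\xi(i)=x_i/\varphi_i$ and

$$
\chi_k=\prod_{l=1}^k\frac d\Lambda\,\frac{A_{X_{l-1}X_l}}{A'_{X_{l-1}X_l}}\,\mathbf 1\{X_l\in\Omega_{X_0}\}.
$$

Each factor lies in $[0,1]$. Summing over walks gives

$$
x^TFx=\mathbb E\Big[\xi_0\sum_kp_k\chi_k\xi_k\Big],\qquad \mathcal E=\|x\|^2-\frac{x^TA'x}{d}.
$$

Since $x^TAx\le x^TA'x$, Proposition 1 and Eq. S1 yield

$$
-x^T(C+K)x\ge(\Lambda-d)\|x\|^2+\big(d-\tfrac34\Lambda\big)\mathcal E .
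$$

The last term is nonnegative because $d/\Lambda\ge\cos\theta\ge3/4$. ∎

**Proof of Theorem 2.** Take $\beta=b$, and let $A_s$ be $A$ with the weak links removed. The row $e_i^T(A^k-A_{\Omega_i}^k)$ is nonnegative. It is bounded entrywise by $e_i^TA^k$ for all $k$, and by $e_i^T(A^k-A_s^k)$ for $k\le r$. Entrywise domination by a nonnegative matrix bounds the norm, and $\|A^k-A_s^k\|\le k\eta d^{k-1}$. Therefore

$$
\|K-K^*\|\le\sum_{k\le r}|p_k|\,k\eta\,(d/\Lambda)^{k-1}+\Lambda\sum_{k>r}|p_k|(d/\Lambda)^k\le\epsilon .
$$

Let $P\succ0$ be the global Riccati solution. Along the closed loop,

$$
\frac{d}{dt}\,x^TPx=-q\|x\|^2-\|u\|^2+\|u-K^*x\|^2\le-\Big(1-\frac{\epsilon^2}q\Big)\big(q\|x\|^2+\|u\|^2\big).
$$

Stability and the cost bound follow by integration. ∎

### S2. An Optimal Stopping Inequality

Let $(w_k)_{k\ge1}$ be an absolutely summable real sequence with sum $1$. Put $s_0=0$ and $s_n=\sum_{k\le n}w_k$. For $n\ge1$, define the envelopes

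$$
\underline s_n=\inf_{m\ge n}s_m\le1,\qquad \overline s_n=\sup_{m\ge n}s_m\ge1 .
$$

Assume that $\underline s_1>0$, and set $\underline s_0=\underline s_1/2$, $\overline s_0=\overline s_1$, and $H=1-\underline s_0$. For $n\ge0$, let

$$
\alpha_n=\sum_{k>n}(-1)^kw_k,\qquad \delta_n=\sup_{m\ge n}|\alpha_m| .
$$

Finally, for $n\ge1$, let

$$
\nu_n=\frac{H^2}{H^2-(1-\underline s_n)^2},\qquad m_n=\max\{\nu_n(s_n-\underline s_n),\ \overline s_n-s_n\}+2\nu_n\delta_n .
$$

**Lemma 1.** *For $X$, $\xi$, and $\chi$ as in Proposition 1,*

$$
-\mathbb E\Big[\xi_0\sum_kw_k\chi_k\xi_k\Big]\le\Gamma\mathcal E,\qquad 
\Gamma=\frac1{2H}\sum_{n\ge1}m_n^2+\frac12+\frac{\overline s_0}4+2\delta_0+\frac{\delta_0^2}{\underline s_0}.
$$

**Proof.** It suffices to prove the bound $\Gamma\mathcal E/2$ with $\xi_0^+$ in place of $\xi_0$, since we can then add the same bound for $-\xi$. By absolute convergence, we may also restrict the sum to $k\le T$, for arbitrary finite $T$.

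*Step 1: the value function.* Let $\Pi$ be the transition matrix. Define functions on the state space by $v_T=0$ and $v_{n-1}=(\Pi v_n-w_n\xi)^+$. Backward induction, using $\chi_{n+1}\le\chi_n$ and $v_n\ge0$, gives

$$
\mathbb E\Big[-\sum_{k=n}^Tw_k\chi_k\xi_k\ \Big|\ X_0,\dots,X_n\Big]\le\chi_nv_{n-1}(X_n).
$$

It remains to bound $\mathbb E[\xi_0^+v_0(X_1)]$.

*Step 2: reduction to one random link.* Let $Y_n=X_0$ for even $n$ and $Y_n=X_1$ for odd $n$, and write $E_n=\mathbb E[\,\cdot\mid Y_n]$. By reversibility, $E_nv(Y_{n+1})=\Pi v(Y_n)$ for every $n$ and every function $v$. Put

$$
z=\frac{\xi_0+\xi_1}2,\qquad h=\frac{\xi_0-\xi_1}2,
$$

so that $\xi(Y_n)=z+(-1)^nh$ and $\mathbb Eh^2=\mathcal E/2$. Define

$$
O_n=(s_n-\underline s_n)z^++(\overline s_n-s_n)z^--\alpha_nh+\delta_n|h| .
$$

Then $O_n\ge0$ for $n\ge1$. Since $\overline s_n$ and $\delta_n$ are nonincreasing and $\alpha_{n-1}-\alpha_n=(-1)^nw_n$,

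$$
O_n-O_{n-1}\le w_n\xi(Y_n)-(\underline s_n-\underline s_{n-1})z^+ . \tag{S2}
$$

Set $y_T=0$ and, for $1\le n\le T$,

$$
y_{n-1}=\big(\Pi v_n(Y_n)-w_n\xi(Y_n)-O_{n-1}\big)^+,\qquad \hat y_n=E_n(y_n+O_n)-O_n .
$$

We have $v_n(Y_{n+1})\le y_n+O_n^+$ for $0\le n\le T$. Hence $\Pi v_n(Y_n)\le\hat y_n+O_n$ for $n\ge1$, and Eq. S2 gives

$$
y_{n-1}\le\big(\hat y_n-(\underline s_n-\underline s_{n-1})z^+\big)^+ . \tag{S3}
$$

*Step 3: the special function.* Define the random functions

$$
\Phi_n(y)=\max_{0\le\zeta\le z^+}\tfrac12\Big[\big(y+(1-\underline s_n)\zeta\big)^2-H^2\zeta^2\Big].
$$

They satisfy $\Phi_n\ge0$ and $\Phi_n(0)=0$. If $y_{n-1}>0$, Eq. S3 implies

$$
0\le y_{n-1}+(1-\underline s_{n-1})\zeta\le\hat y_n+(1-\underline s_n)\zeta\qquad\text{for }0\le\zeta\le z^+ .
$$

Thus, whether or not $y_{n-1}$ vanishes,

$$
\Phi_{n-1}(y_{n-1})\le\Phi_n(\hat y_n). \tag{S4}
$$

The function $\Phi_n(y)-y^2/2$ is a maximum of affine functions of $y$, so it is convex. For $n\ge1$, solving for the maximizer gives

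$$
\Phi_n'(y)=y+\min\{(1-\underline s_n)z^+,\ (\nu_n-1)y^+\}.
$$

Let $\psi=\Phi_n'(\hat y_n)$ and $\Theta=y_n-\hat y_n$. Then $E_n\Theta=0$ and $\Phi_n(y_n)\ge\Phi_n(\hat y_n)+\psi\Theta+\Theta^2/2$. Taking expectations and completing the square,

$$
\mathbb E\Phi_n(\hat y_n)\le\mathbb E\Phi_n(y_n)+\tfrac12\mathbb E(\psi-E_n\psi)^2 . \tag{S5}
$$

Given $Y_n$, the quantity $E_n(y_n+O_n)$ is constant, and $\psi$ is a continuous piecewise linear function of $(z,h)$. Its slope in $z$ is one of

$$
\overline s_n-s_n,\qquad -(s_n-\underline s_n),\qquad -\nu_n(s_n-\underline s_n),\qquad 1-s_n ,
$$

and the last of these lies between the first two. Its slope in $h$ has absolute value at most $2\nu_n\delta_n$. Both $z$ and $h$ are affine in $\xi(Y_{n+1})$, with slopes $\pm1/2$. Hence $\psi$ is an $(m_n/2)$-Lipschitz function of $\xi(Y_{n+1})$.

The mean conditional variance of $\xi(Y_{n+1})$ is at most $\mathbb E(\xi_1-\xi_0)^2=2\mathcal E$. The last term of Eq. S5 is therefore at most $m_n^2\mathcal E/4$. Iterating Eqs. S4 and S5 gives

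$$
\mathbb E\Phi_0(y_0)\le\tfrac14\mathcal E\sum_{n\ge1}m_n^2 .
$$

*Step 4: the initial time.* We have $\Phi_0(y_0)=y_0^2/2+Hz^+y_0$ and $\xi_0^+\le(z+|h|)^+$. It follows that

$$
\xi_0^+y_0\le\frac{\Phi_0(y_0)}H+\frac{h^2}2 .
$$

Also $O_0^+\le(2\delta_0|h|-\underline s_0z^+)^++\overline s_0z^-$. Maximizing the resulting quadratics in $z^+$ and in $z^-$ gives

$$
\xi_0^+O_0^+\le\Big(\frac{\delta_0^2}{\underline s_0}+2\delta_0+\frac{\overline s_0}4\Big)h^2 .
$$

Since $v_0(X_1)\le y_0+O_0^+$ and $\mathbb Eh^2=\mathcal E/2$, we conclude that $\mathbb E[\xi_0^+v_0(X_1)]\le\Gamma\mathcal E/2$. ∎

### S3. Proof of Proposition 1

Let $\sigma=f_\theta(1)=2\sin(\theta/2)$. We apply Lemma 1 to $w_k=p_k/\sigma$ and show that $\lim_{\theta\to0}\sigma\Gamma<3/4$. Constants in $O(\cdot)$ and $\asymp$ are absolute.

**Integral formulas.** For $0\le\phi\le\pi$, the real part of $e^{-\mathrm i\phi/2}f_\theta(e^{\mathrm i\phi})$ is

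$$
\sum_kp_k\cos\big((k-\tfrac12)\phi\big)=g(\phi):=\sqrt{(2\cos\phi-2\cos\theta)^+}.
$$

Orthogonality on $[0,\pi]$ gives the Mehler–Dirichlet-type formula $p_k=\frac2\pi\int_0^\theta g(\phi)\cos((k-\frac12)\phi)\,d\phi$. Summing the cosines, and using the Riemann–Lebesgue lemma for the alternating tail, we obtain

$$
s_n=\frac1{\pi\sigma}\int_0^\theta\frac{g(\phi)\sin n\phi}{\sin(\phi/2)}\,d\phi,\qquad 
|\alpha_n|=\frac1{\pi\sigma}\left|\int_0^\theta\frac{g(\phi)\cos n\phi}{\cos(\phi/2)}\,d\phi\right| .
$$

The function $g(\phi)/(\sigma\cos(\phi/2))$ decreases from $1$ to $0$ on $[0,\theta]$. Hence

$$
\delta_n\le\frac1\pi\min\{\theta,1/n\}. \tag{S6}
$$

**The limit of the partial sums.** For $0\le\omega\le1$, put

$$
G_\theta(\omega)=\frac{g(\theta\omega)}\sigma\,\frac{\theta\omega}{2\sin(\theta\omega/2)} .
$$

Then $G_\theta(0)=1$ and $G_\theta(1)=0$. Moreover, $g(\theta\omega)^2=4\sin\frac{\theta(1+\omega)}2\sin\frac{\theta(1-\omega)}2$. Thus $G_\theta(\omega)/\sqrt{1-\omega^2}$ extends to an even function that tends to $1$ in $C^2[-1,1]$. For small $\theta$, it follows that $-G_\theta'$ is a probability density, equal to $(1+o(1))\,\omega/\sqrt{1-\omega^2}$ uniformly in $\omega$.

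Integration by parts gives $s_n=S_\theta(n\theta)$, where

$$
S_\theta(t)=\frac2\pi\int_0^1\operatorname{Si}(\omega t)\,\big(-G_\theta'(\omega)\big)\,d\omega
$$

and $\operatorname{Si}$ is the sine integral. Recall that $\operatorname{Si}(y)\asymp\min\{y,1\}$ and $|\pi/2-\operatorname{Si}(y)|\le2/y$ for $y>0$. Therefore

$$
S_\theta(t)\asymp\min\{t,1\},\qquad |1-S_\theta(t)|=O(1/t), \tag{S7}
$$

and $S_\theta$ converges uniformly to

$$
S(t)=\int_0^t\frac{J_1(y)}y\,dy .
$$

Here, $J_n$ denotes a Bessel function, and we used $J_1(t)/t=\frac2\pi\int_0^1\sqrt{1-\omega^2}\cos\omega t\,d\omega$.

**The limit of the constant.** By Eq. S7, $\underline s_n\asymp\min\{n\theta,1\}$ for $n\ge1$. In particular, Lemma 1 applies and $H\to1$. Also

$$
\nu_n=\frac{H^2}{(\underline s_n-\underline s_0)(H+1-\underline s_n)}\le\frac2{\underline s_n}.
$$

By Eq. S6, $\nu_n\delta_n=O(1/n)$, and the terms of $\Gamma$ outside the sum are $O(1)$. These contributions vanish in the limit after multiplication by $\sigma\sim\theta$. By Eq. S7, the remaining part of $m_n$ is $O(\min\{1,1/(n\theta)\})$. Dominated convergence gives

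$$
\lim_{\theta\to0}\sigma\Gamma=\frac12\int_0^\infty m(t)^2\,dt,\qquad 
m=\max\Big\{\frac{S-\underline S}{\underline S\,(2-\underline S)},\ \overline S-S\Big\},
$$

where $\underline S(t)$ and $\overline S(t)$ are the infimum and supremum of $S$ on $[t,\infty)$.

**The numerical bound.** The first two positive zeros of $J_1$ are $j_1=3.8317\ldots$ and $j_2=7.0155\ldots$. The function $S$ is increasing and concave on $[0,j_1]$, where $S''=-J_2/t<0$, and it is decreasing on $[j_1,j_2]$. The series

$$
S(t)=\sum_{k\ge0}\frac{(-1)^k(t/2)^{2k+1}}{k!\,(k+1)!\,(2k+1)}
$$

gives $S(2.2)=0.903\ldots$ and $S(j_1)=1.092\ldots$. Integration by parts and the bound $|J_0(t)|\le\sqrt{2/(\pi t)}$ [13, Theorem 7.31.2] give

$$
|1-S(t)|=\left|\frac{J_0(t)}t-\int_t^\infty\frac{J_0(y)}{y^2}\,dy\right|\le\frac43\,t^{-3/2},
$$

which is below $0.1$ for $t\ge6$.

Let $t_0<2.2$ be the first point where $S=0.9$. These facts show that $0.9\le S\le1.1$ on $[t_0,\infty)$. We now bound $m$ on three intervals.

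- On $[0,t_0]$, we have $\underline S=S$, and concavity gives $m\le1.1-0.9\,t/t_0$.
- On $[t_0,6]$, we have $m\le0.2/0.99$.
- On $[6,\infty)$, we have $m\le2.7\,t^{-3/2}$.

Hence

$$
\int_0^\infty m^2\,dt\le0.49\,t_0+0.041\,(6-t_0)+0.102<1.34 .
$$

The limit of $\sigma\Gamma$ is therefore less than $0.67$. ∎

### S4. Interpolation on Tree-Like Networks

Let $A$ be a multiple of the adjacency matrix of a regular or biregular graph of girth at least $2r+2$. The ball $\Omega$ of radius $r$ around $i$ induces a tree. The vectors that are constant on its levels form an invariant subspace of $A_\Omega$ containing $e_i$. On this subspace, $A_\Omega$ is a Jacobi matrix of size $r+1$ with zero diagonal.

Let $\phi$ be the polynomial of degree at most $r$ that interpolates a function $g$ at the $r+1$ distinct eigenvalues of this Jacobi matrix. Then

$$
e_i^Tg(A_\Omega)=e_i^T\phi(A_\Omega)=e_i^T\phi(A), \tag{S8}
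$$

because walks of length at most $r$ from $i$ stay in $\Omega$.

**Proof of Theorem 3.** Put $A=C+bI$, $w=d/\Delta$, $h=w\sqrt{\Delta-1}$, $n=r+1$, and $g(t)=\sqrt{(t-b)^2+q}$. For $r\ge1$, Eqs. 1 and S8 give $C+K=-\phi(A)$. The uniform vector thus has eigenvalue $-\phi(d)$.

The Jacobi matrix has off-diagonal entries $w\sqrt\Delta,h,\dots,h$. Write $t=\zeta+\zeta'$ with $\zeta\zeta'=h^2$ and $|\zeta|>h$. The three-term recurrence shows that its characteristic polynomial is

$$
\omega_n(t)=\frac{(\zeta^2-w^2)\zeta^{n-1}-(\zeta'^2-w^2)\zeta'^{\,n-1}}{\zeta-\zeta'} .
$$

At $t=d$, we have $\zeta=\zeta_d:=w(\Delta-1)$ and $\zeta'=w$. Hence $\omega_n(d)=\frac\Delta{\Delta-1}\zeta_d^n$.

Let $\zeta_*$ correspond to the branch point $b+\mathrm i\sqrt q$. Since $b>0$, its argument $\vartheta$ lies in $(0,\pi/2)$. The circle $|\zeta|=\zeta_d$ maps to the ellipse with semiaxes $d$ and $(1-2/\Delta)d$. Because $d^2-b^2=q_c$, the hypothesis on $q$ says that the branch point lies inside this ellipse. Thus $\varrho:=\zeta_d/|\zeta_*|>1$.

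Cut the $t$-plane along the image of the ray $\{s\zeta_*:s\ge1\}$ and along its conjugate. The function $g$ extends analytically from the real axis to the cut plane. Hermite's interpolation formula [14, Chapter 11] gives

$$
g(d)-\phi(d)=\frac{\omega_n(d)}{2\pi\mathrm i}\oint\frac{g(t)}{(t-d)\,\omega_n(t)}\,dt ,
$$

where the contour encloses $d$ and the zeros of $\omega_n$. For $n\ge2$, the contour can be deformed onto the two cuts, whose contributions are conjugate. Uniformly on the cuts,

$$
\omega_n(t)=(1+o(1))\,\zeta^n\,\frac{\zeta^2-w^2}{\zeta^2-h^2}.
$$

The jump of $g$ across the upper cut has a square-root zero at $s=1$. That cut therefore contributes

$$
\Big(\frac{\zeta_d}{\zeta_*}\Big)^n\int_1^\infty(1+o(1))\,s^{-n}\sqrt{s-1}\;U(s)\,ds ,
$$

where $U$ is continuous, bounded, independent of $n$, and nonzero at $s=1$. Laplace's method now yields

$$
-\phi(d)=c_1n^{-3/2}\varrho^{\,n}\big(\cos(n\vartheta+c_2)+o(1)\big),\qquad c_1>0 .
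$$

As $n$ runs through the odd integers, the phase advances in steps of $2\vartheta\in(0,\pi)$. It is either dense on the circle or cycles through a regular polygon with at least three vertices. In both cases, the cosine is at least $1/2$ infinitely often. ∎

**Proof of Theorem 4.** Put $D=\Delta_1\Delta_2$, $M=(\sqrt{\Delta_1}+\sqrt{\Delta_2})^2$, and $r=2n$. Fix $t$ with $\Delta_2^2<t<D-2M$, and take

$$
q>\frac{(D+t)^2}{t-\Delta_2^2}.
$$

For the example following the theorem, take $t=360$.

In the network and in every window, the block of $C$ on the undriven nodes is $-\Delta_2I$. A left eigenvector that vanishes on the drivers thus has eigenvalue $-\Delta_2$, which proves stabilizability.

The singular value decomposition of a window's biadjacency matrix splits its control problem into blocks

$$
\dot x_1=-\Delta_1x_1+zx_2+u,\qquad \dot x_2=zx_1-\Delta_2x_2 .
$$

Unpaired driver directions behave as $x_1$ does at $z=0$, and unpaired undriven directions receive no feedback. Write the optimal law of a block as $u=-k_1(z)x_1-k_2(z)x_2$. The function $k_1$ is even and $k_2$ is odd. If $A$ is the adjacency matrix, the row of driver $i$ is therefore $-e_i^T(k_1+k_2)(A_{\Omega_i})$.

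With $y=z^2$, the closed-loop determinant of a block is

$$
\mu(y)=D-y+\Delta_2k_1(z)+zk_2(z)=\sqrt{(D-y)^2+q(\Delta_2^2+y)} . \tag{S9}
$$

For the second equality, we use the return-difference identity [15]. For a single-input pair $(C_0,B_0)$ with the present cost, it states that the optimal closed-loop determinant has square $(\det C_0)^2+q\|\operatorname{adj}(C_0)B_0\|^2$. The determinant is positive because the block is stable and has size two.

The Jacobi matrix at a driver has off-diagonal entries $\sqrt{\Delta_1},\sqrt{\Delta_2-1},\sqrt{\Delta_1-1},\dots$. Its eigenvalues are $0,\pm\sqrt{y_1},\dots,\pm\sqrt{y_n}$, and its row sums give $0<y_j\le M$. Put $y_0=0$. By Eq. S8, the row of driver $i$ is $-e_i^T(\phi_1+\phi_2)(A)$, where $\phi_1$ is the even interpolant of $k_1$ and $\phi_2$ is the odd interpolant of $k_2$. Hence

$$
\hat\mu(y)=D-y+\Delta_2\phi_1(z)+z\phi_2(z)
$$

is the polynomial of degree at most $n$ in $y$ that interpolates $\mu$ at $y_0,\dots,y_n$.

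The vectors that are constant on each side of the bipartition form a two-dimensional invariant subspace of the closed loop. The closed-loop determinant on this subspace is $\Delta_2\phi_1(\sqrt D)+\sqrt D\,\phi_2(\sqrt D)=\hat\mu(D)$. It suffices to show that this number is negative.

The quadratic under the root in Eq. S9 is positive at $y=0$ and negative at $y=-t$. It thus factors as $(y+t_1)(y+t_2)$ with $0<t_1<t<t_2$. The Stieltjes transform of the semicircle gives

$$
\mu(y)=y+\frac{t_1+t_2}2-\frac1\pi\int_{t_1}^{t_2}\frac{\sqrt{(s-t_1)(t_2-s)}}{y+s}\,ds .
$$

With $\omega(y)=\prod_{j=0}^n(y-y_j)$, the interpolation error for $1/(y+s)$ is $\omega(y)/((y+s)\,\omega(-s))$. Therefore

$$
\hat\mu(D)=\mu(D)-\frac{(-1)^n}\pi\int_{t_1}^{t_2}\frac{\sqrt{(s-t_1)(t_2-s)}}{D+s}\prod_{j=0}^n\frac{D-y_j}{s+y_j}\,ds .
$$

The integrand is nonnegative. For $s\le t$, each factor of the product is at least $(D-M)/(t+M)>1$. Hence $\hat\mu(D)\to-\infty$ along even $n$. A real $2\times2$ matrix with negative determinant has a positive eigenvalue. ∎
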